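\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ntr}{\overline{tr}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\title{The Exact Memory--Error Trade-off of Two-Task\\ Continual Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

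\begin{document}
\maketitle

\begin{abstract}
Continual learning (CL) methods differ in what they keep from an old task: weights, samples, a curvature matrix, or a subspace. Exact error formulas are known for several of these methods. For general algorithms whose memory is comparable to the size of the data, the known bounds hold only up to constants. We determine the smallest asymptotic forgetting and generalization error of \emph{any} algorithm that keeps $\beta p^2$ nats between two overparameterized Gaussian regression tasks with $p$ parameters. The result holds for every $\beta>0$ and covers the whole range from fine-tuning to joint training. When the old task is noiseless, we solve the resulting variational problem explicitly. At every budget, the optimal memory consists of the old weights and a single subspace, whose dimension depends on the budget. The main step is an extremal theorem for random projections under an entropy constraint. We also obtain the sharp leading cost of approaching joint training, and show how this cost depends on task similarity and task order.
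\end{abstract}

\section{Introduction}

A continual learner loses access to the data of a task when that task ends. From then on, it knows only what it has written to memory. Fine-tuning writes the weights. Replay adds samples \cite{agem}, regularization adds a curvature matrix \cite{ewc}, and gradient projection adds a subspace \cite{gpm,trgp}. Choosing among these methods amounts to choosing how to spend a memory budget.

Lin, Ju, Liang and Shroff \cite{lin} computed the expected forgetting and generalization error of fine-tuning in an overparameterized linear model with Gaussian features, and used the formulas to improve a subspace method. Since their formulas describe one algorithm, they do not separate the error caused by that algorithm from the error that every learner must incur. This leads to two questions. What is the best possible performance with a given number of bits? And what should those bits describe?

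With $p$ parameters and order $p$ samples per task, the weights occupy $O(p\log p)$ bits. A constant fraction of the data, or of the input subspace, occupies order $p^2$ bits. We therefore study budgets of $\beta p^2$ nats, in the two-task case of the model of \cite{lin}. We make three contributions.

First, we find the exact optimal error over all algorithms at every $\beta>0$, with no restriction on computation (Theorem~\ref{thm:main}). The answer depends on the budget through one function $D(\kappa,\beta)$, defined by a variational problem over spectral distributions. The same memory is optimal for forgetting, for the new task, and for every weighted combination of the two.

Second, we solve this variational problem when the old task is noiseless (Theorem~\ref{thm:subspace}). Its minimum is attained by a spectrum with two values. Hence no buffer, sketch or curvature matrix of the same size can improve on one well-chosen subspace. The optimal error reduces to a minimization over the dimension of that subspace, with an explicit objective.

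Third, we derive sharp consequences. For distinct correlated tasks, coming within $\epsilon$ of joint training costs $\frac12n_1(p-n_1)\log(1/\epsilon)$ nats to leading order, where $n_t$ is the sample size of task $t$. For identical tasks with $n_1+n_2>p$ and vanishing noise, the cost drops to $\frac12(p-n_1)(p-n_2)\log(1/\epsilon)$. For identical tasks and $\beta\downarrow0$, the optimum is the fine-tuning error of \cite{lin}.

\section{Related Work}

\textbf{Exact analyses of CL algorithms.}
The formulas of \cite{lin} have been extended to replay \cite{bana} and to optimally tuned regularization \cite{karpel1,karpel2}. Manoel et al.\ \cite{manoel} found the optimal error of streaming procedures that retain only coordinatewise marginals. Each of these works fixes the form of the memory in advance.

\textbf{Memory lower bounds.}
Chen, Papadimitriou and Peng \cite{chen} proved memory lower bounds for CL in the PAC model, and \cite{inforeq} bounds the order of the memory needed to protect old regression tasks. Quadratic space lower bounds for linear prediction appear in \cite{dagan}. For Gaussian regression, Sharan, Sidford and Valiant \cite{ssv} showed that $p^2/4$ bits force $\Omega(p\log\log(1/\epsilon))$ samples for small error $\epsilon$. Recent preprints \cite{oai1,oai2} improve this to $\Omega(p\log(1/\epsilon))$, and \cite{oai1} allows any fixed multiple of $p^2$ bits. These results apply to arbitrary algorithms, but give neither the value of the optimal error nor the optimal memory. The streaming bounds constrain memory after every sample, whereas we constrain it at the task boundary.

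The closest question to ours was studied by Li, Wu and Braverman \cite{lwb}. For two regression tasks, they bound the risk of structural regularization in terms of the number of stored vectors. They allow anisotropic features, which we do not. We count bits, optimize over all algorithms, and obtain exact limits. To our knowledge, no exact trade-off at quadratic memory was previously available.

\textbf{Tools.}
We use the asymptotics of spherical integrals \cite{gz,bgh} and the classical random coding argument, which was applied to subspace quantization in \cite{dai}. Our reduction to linear decoders combines pinning \cite{montanari,rt} with a Stein kernel estimate in the spirit of \cite{lnp}. Posterior replicas are also used for memory lower bounds in \cite{oai2}. Identities \eqref{eq:loop} and \eqref{eq:loop2} are standard loop equations. The new ingredient is the way we combine them with optimality to force a two-point spectrum.

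\section{Continual Learning in Linear Models with Bounded Memory}

\textbf{Ground truth.}
The coordinate pairs of $\sqrt p\,(w_1^*,w_2^*)\in\R^{p\times2}$ are independent centered Gaussians with unit variances and correlation $\varrho$. Thus $\E\|w_t^*\|^2=1$, and the task distance used in \cite{lin} is $\E\|w_1^*-w_2^*\|^2=2(1-\varrho)$.

\textbf{Data.}
Task $t\in\{1,2\}$ has data $\cD_t=(X_t,y_t)$, where
\[
y_t=X_t^\top w_t^*+z_t,\qquad z_t\sim\N(0,\sigma_t^2I),
\]
and $X_t\in\R^{p\times n_t}$ has i.i.d.\ standard Gaussian entries. The feature matrices, the noise vectors and the pair of ground truths are independent.

\begin{assumption}\label{as}
As $p\to\infty$, $1-n_t/p\to r_t\in(0,1)$. The parameters $\sigma_1,\sigma_2\ge0$ and $\varrho\ne0$ are fixed, and either $|\varrho|<1$ or $\sigma_2>0$.
\end{assumption}

This assumption is in force throughout, and we abbreviate $r=r_1$. If $\varrho=0$, the tasks are independent and the weights are all that need be stored. We treat identical noiseless tasks through the limit $\sigma_2\downarrow0$.

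\textbf{Learning procedure.}
A learner with budget $\beta$ has an encoder and a decoder. The encoder maps $\cD_1$ to a memory state $M$ with at most $e^{\beta p^2}$ possible values. The decoder maps $(M,\cD_2)$ to a model $w_2$. Both are arbitrary measurable maps. They may depend on the parameters of the problem and on shared independent randomness. Logarithms are natural.

\textbf{Performance evaluation.}
Let $\cL_t(w)=\|w-w_t^*\|^2$. As in \cite{lin}, forgetting and generalization error are
\[
F_2=\cL_1(w_2)-\cL_1(w_1),\qquad G_2=\tfrac12\cL_1(w_2)+\tfrac12\cL_2(w_2).
\]
We measure forgetting against the best first model, $w_1=\E[w_1^*\mid\cD_1]$. For $\sigma_1=0$ this is the minimum-norm solution used in \cite{lin}. For $b\in\R^2$ put $w_b^*=b_1w_1^*+b_2w_2^*$. Since
\begin{equation}\label{eq:weights}
s\cL_1(w)+(1-s)\cL_2(w)=\|w-w^*_{(s,1-s)}\|^2+s(1-s)\|w_1^*-w_2^*\|^2,
\end{equation}
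it suffices to find the optimal error in estimating each $w_b^*$.

\section{Main Results and Interpretations}

Write $\ntr=\frac1p\tr$. The posterior covariance of $\sqrt p\,w_1^*$ given $\cD_1$ is
\[
C=I-X_1(X_1^\top X_1+p\sigma_1^2I)^{-1}X_1^\top .
\]
Its spectral distribution converges to a law $\nu$ on $[0,1]$, an image of the Marchenko--Pastur law. When $\sigma_1=0$, $C$ is the projector onto $\ker X_1^\top$, and $\nu$ is Bernoulli$(r)$.

Let $\mu$ be a law on $[0,1]$. Take deterministic matrices $0\preceq A_p,C_p\preceq I$ with limiting spectra $\mu,\nu$, and a Haar orthogonal matrix $O$. Define
\begin{equation}\label{eq:omega}
\Lambda_\mu(t)=-\lim_{p\to\infty}\frac2{p^2}\log\E\,e^{-\frac{pt}2\tr(A_pOC_pO^\top)},
\qquad
\omega(\mu,\beta)=\sup_{t>0}\frac{\Lambda_\mu(t)-2\beta}{t}.
\end{equation}
The limit exists by \cite{gz}. We will see that $\omega(\mu,\beta)$ is the limiting minimum of $\ntr(AC)$ over $e^{\beta p^2}$ random rotations $A$ of $A_p$. For $\kappa>0$ let
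\begin{equation}\label{eq:D}
D(\kappa,\beta)=\min_\mu\Big\{\omega(\mu,\beta)+\frac1\kappa\int(1-\sqrt a)^2\,\mu(da)\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\beta>0$. There is a unique pair $\tau,\kappa>0$ with
\begin{equation}\label{eq:fixed}
\kappa=\frac{\varrho^2}{1-\varrho^2+\tau},\qquad
r_2+\frac{\sigma_2^2}{\tau}=\frac{\tau}{1-\varrho^2+\tau}\big(1-\kappa D(\kappa,\beta)\big).
\end{equation}
For every $b\in\R^2$, every sequence of learners with budget $\beta$ satisfies
\begin{equation}\label{eq:E}
\liminf_{p\to\infty}\E\|w_2-w_b^*\|^2\ \ge\ \cE_b(\beta):=
\Big(b_1+\frac{b_2\varrho\tau}{1-\varrho^2+\tau}\Big)^2D(\kappa,\beta)
+\frac{b_2^2(1-\varrho^2)\tau}{1-\varrho^2+\tau}.
\end{equation}
There is one sequence of encoders with budget $\beta$ such that, for every $b$, suitable decoders have error converging to $\cE_b(\beta)$.
\end{theorem}

By \eqref{eq:weights}, the optimal forgetting and the optimal generalization error are
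\[
F^*(\beta)=D(\kappa,\beta)-\int c\,\nu(dc),\qquad
G^*(\beta)=\cE_{(1/2,1/2)}(\beta)+\frac{1-\varrho}2 .
\]
The choices $b=(s,1-s)$ give the rest of the trade-off between the old task and the new one.

Formula \eqref{eq:D} optimizes over all spectra. Our second theorem solves it when the old task is noiseless. Put
\[
f_\kappa(c)=\frac{c}{1+\kappa c},\qquad \omega_\gamma(\beta)=\omega\big(\mathrm{Bernoulli}(\gamma),\beta\big).
\]

\begin{theorem}[One subspace is optimal]\label{thm:subspace}
Let $\sigma_1=0$. For all $\kappa,\beta>0$,
\begin{equation}\label{eq:two}
D(\kappa,\beta)=\min_{0<\gamma<1}\big\{\gamma f_\kappa(c_-)+(1-\gamma)f_\kappa(c_+)\big\},
\qquad c_-=\frac{\omega_\gamma(\beta)}\gamma,\quad c_+=\frac{r-\omega_\gamma(\beta)}{1-\gamma}.
\end{equation}
Let $\gamma$ be a minimizer at the value of $\kappa$ in \eqref{eq:fixed}. The optimum in Theorem~\ref{thm:main} is attained by storing only a rounded copy of $w_1$ and one subspace of dimension $\lfloor\gamma p\rfloor$.

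The function $\omega_\gamma(\beta)$ is continuous in $\gamma$. For $\gamma\notin\{r,1-r\}$,
\begin{equation}\label{eq:explicit}
\omega_\gamma(\beta)=\sup_{t>0}\frac1t\Big(\int_0^tq(t')\,dt'-2\beta\Big),\qquad
q(t)=\frac{tv}4+\frac{(1-ts)(1-s)+\gamma+r-1}2,
\end{equation}
where $(s,v)$ is the unique solution with $0<s<\min(1,1/t)$ and $v>0$ of
\begin{equation}\label{eq:sv}
v=s^2-\Big(\frac{\gamma-r}{1+t-ts}\Big)^2=(1-s)^2-\Big(\frac{1-\gamma-r}{1-ts}\Big)^2 .
\end{equation}
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. To prove Theorem~\ref{thm:main}, we give the learner $o(p^2)$ extra nats, after which its best decoder is almost linear. The error then depends only on the spectrum of the conditional mean $\bar C$ of $C$, and the budget bounds the relative entropy of the conditional law of $C$.

For Theorem~\ref{thm:subspace}, we study the best spectrum allowed by this entropy bound. The identity $C^2=C$ produces a strictly convex function $h$ that is nonnegative on the spectrum. If the spectrum had three points, $h$ would be positive on one side of the middle point. We show that moving a single eigenvalue on that side would then improve the objective.

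\subsection{The impact of memory}

Let $G^*(\infty)$ be the limiting Bayes generalization error of joint training on $(\cD_1,\cD_2)$.

\begin{corollary}\label{cor:memory}
Let $\sigma_1=0$ and $|\varrho|<1$. The limit $G^*(0+)$ is obtained by substituting $D=r/(1+\kappa r)$ in \eqref{eq:fixed} and \eqref{eq:E}. For every $\beta>0$ we have $G^*(\infty)<G^*(\beta)<G^*(0+)$. As $\beta\to\infty$,
\[
G^*(\beta)-G^*(\infty)=\Theta\Big(\exp\Big(-\frac{2\beta}{r_1(1-r_1)}\Big)\Big).
\]
\end{corollary}

Thus every positive quadratic budget helps, and no finite one matches joint training. An excess error $\epsilon$ requires $\beta=\frac12r_1(1-r_1)\log(1/\epsilon)+O(1)$. Here and below, $p\to\infty$ is taken first.

\subsection{The impact of task similarity}

For identical tasks, the new data can replace part of the old data exactly. This changes the exponent.

\begin{corollary}\label{cor:same}
Let $\varrho=1$ and $\sigma_1=0$, and put $G^0(\beta)=\lim_{\sigma_2\downarrow0}G^*(\beta)$. Then $G^0(0+)=r_1r_2$. If $r_1+r_2<1$, then as $\beta\to\infty$,
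\[
\log G^0(\beta)=-(1+o(1))\frac{2\beta}{r_1r_2},
\]
and the optimal dimension fraction $\gamma$ tends to $r_2$.
\end{corollary}

For equal sample sizes, $r_1r_2=r^2$ is the error of fine-tuning found in \cite{lin}. That formula is therefore optimal over all algorithms in the small-memory limit. With large memory, the optimal learner stores about $p-n_2$ directions. This is fewer than the $n_1$ that it has observed, and equals the number of equations that the next task will lack.

\subsection{The impact of task ordering}

Suppose that both tasks are noiseless and $|\varrho|<1$. The error of joint training does not depend on their order, while the exponent in Corollary~\ref{cor:memory} depends only on the first task. Hence, if the two values of $r_t(1-r_t)$ differ, then for all sufficiently large budgets \emph{it is strictly better to learn first the task with the smaller $n_t(p-n_t)$}. This can be the task with more samples, since a small null space is cheap to describe.

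\section{Implications for CL Algorithms}

For $\sigma_1=0$, the optimal encoder has a codebook of random subspaces of dimension $\lfloor\gamma p\rfloor$. It stores the index of the one that overlaps most with the span of the old inputs. Let $\Pi$ be the projector onto it. When $\varrho=1$, the decoder is
\[
w_2=\arg\min_w\ \frac{\|X_2^\top w-y_2\|^2}{p\sigma_2^2}
+\frac{\|\Pi(w-w_1)\|^2}{c_-}+\frac{\|(I-\Pi)(w-w_1)\|^2}{c_+},
\]
up to the rounding of $w_1$ and $o(1)$ changes in $c_\pm$.

\textbf{Protect the subspace softly and uniformly.}
At every finite budget $c_->0$, so updates inside the subspace are damped but allowed. This resembles the scaled projections of \cite{trgp,sgp}. In our isotropic model, assigning different importances to the stored directions brings no asymptotic gain.

\textbf{Store the span of the samples.}
Storing $k$ Gaussian inputs with squared error $\epsilon$ per entry costs $\frac12kp\log(1/\epsilon)$ nats. The optimal costs in Corollaries~\ref{cor:memory} and~\ref{cor:same} have the form $\frac12k(p-n_1)\log(1/\epsilon)$, with $k=n_1$ and $k=p-n_2$ respectively. The factor $r_1$ is saved because the encoder may use any subspace close to the old span.

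\section{Conclusions}

We determined the optimal forgetting and generalization error of two-task continual linear regression at every quadratic memory budget. For a noiseless old task, we showed that one subspace is an optimal memory and computed its error.

Three questions remain open. For a noisy old task, our formula is variational, and we do not know the shape of its minimizer. Our encoder searches an exponentially large codebook, and we do not know an efficient one with the same error. Finally, for longer sequences of identical tasks, pooling the tasks on each side of a boundary gives a lower bound whenever the pools satisfy Assumption~\ref{as}, but we have not determined the optimum when every boundary is constrained.

\appendix

\section{Useful Lemmas}

We repeatedly use the identity
\begin{equation}\label{eq:dual}
f_\kappa(c)=\min_{0\le a\le1}\big\{ac+(1-\sqrt a)^2/\kappa\big\},\qquad\text{attained at }a=(1+\kappa c)^{-2}.
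\end{equation}

\subsection{Spherical integrals}

Let $\pi$ denote the law of $OC_pO^\top$. We quote the following result. The existence of the limit is from \cite{gz}, and its differentiability is from \cite[Section 2]{bgh}.

\begin{lemma}\label{lem:hciz}
Let $A_p,C_p$ be real symmetric matrices with uniformly bounded norms and convergent spectral distributions, and let $g$ be Lipschitz. Then
\[
\lim_{p\to\infty}p^{-2}\log\E_{C\sim\pi}\exp\Big(\frac p2\tr\big[(A_p+x\,g(A_p))C\big]\Big)
\]
exists for every real $x$, depends on the matrices only through their limiting spectra, and is differentiable at $x=0$.
\end{lemma}

By Chernoff's inequality, differentiability at $x=0$ implies that
\begin{equation}\label{eq:conc}
\Var\big(\ntr[g(A_p)C]\big)\to0\quad\text{under the law proportional to }e^{\frac p2\tr A_pC}\,\pi(dC).
\end{equation}
Put $x_0=\int a\,d\mu\int c\,d\nu$. Jensen's inequality and concentration of Haar measure give $tx_0-O(t^2)\le\Lambda_\mu(t)\le tx_0$, with an absolute constant. Together with Lemma~\ref{lem:hciz}, this shows that $\Lambda_\mu$ is differentiable on $\R$. It also gives
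\begin{equation}\label{eq:smallbeta}
x_0-O(\sqrt\beta)\le\omega(\mu,\beta)\le x_0 .
\end{equation}
The function $\omega$ takes values in $[0,1]$ and is convex and nonincreasing in $\beta$. It is therefore locally Lipschitz in $\beta>0$, uniformly in $\mu$. Since $|\ntr(A-A')C|\le\ntr|A-A'|$, it is also $1$-Lipschitz in $\mu$ for the Wasserstein distance $W_1$. In particular, the minimum in \eqref{eq:D} is attained.

\begin{lemma}\label{lem:code}
Take $A_p,C_p$ as in \eqref{eq:omega}, and write $\omega=\omega(\mu,\beta)$ with $\beta>0$.
\begin{enumerate}
\item[(i)] If $\KL(P_p\|\pi)\le(\beta+o(1))p^2$, then $\liminf\E_{P_p}\ntr(A_pC)\ge\omega$.
\item[(ii)] For each $x>\omega$ there is $\beta'<\beta$ with $\pi\{\ntr(A_pC)\le x\}\ge e^{-\beta'p^2}$ for large $p$.
\item[(iii)] The minimum of $\ntr(AC_p)$ over $e^{(\beta+o(1))p^2}$ independent Haar rotations $A$ of $A_p$ converges to $\omega$ in probability.
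\end{enumerate}
\end{lemma}

\begin{proof}
(i) The Gibbs variational inequality gives $2\beta+o(1)\ge\Lambda_\mu(t)-t\,\E_{P_p}\ntr(A_pC)$ for each $t>0$.

(ii) By the G\"artner--Ellis theorem, $\ntr(A_pC)$ satisfies a large deviation principle at speed $p^2$ with the convex rate $J(x)=\frac12\sup_{t\in\R}(\Lambda_\mu(t)-tx)$. We have $J(x_0)=0$. We also have $J(\omega)\le\beta$: for $t>0$ use the definition of $\omega$, and for $t\le0$ use $\omega\le x_0$. By convexity, the infimum of $J$ on $(-\infty,x)$ is less than $\beta$.

(iii) The upper bound follows from (ii). If $x<\omega$, some $t>0$ has $\Lambda_\mu(t)-tx>2\beta$. Chernoff's inequality and a union bound then give the lower bound.
\end{proof}

\subsection{Gaussian decoders}

We first check that \eqref{eq:fixed} has a unique solution. By \eqref{eq:D}, $\kappa D(\kappa,\beta)$ is continuous and nondecreasing in $\kappa$. Taking a point mass for $\mu$ shows that it lies in $[0,\kappa/(1+\kappa)]$. Substitute $\kappa(\tau)=\varrho^2/(1-\varrho^2+\tau)$ into the second equation. Its right side is nondecreasing in $\tau$, strictly if $|\varrho|<1$. Its left side is nonincreasing, strictly if $\sigma_2>0$. The left side is larger for small $\tau$ and smaller for large $\tau$. So there is a unique solution, which we denote by $(\tau_*,\kappa_*)$.

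Rescale by setting $\theta_t=\sqrt p\,w_t^*$, $\theta_b=\sqrt p\,w_b^*$ and $H=X_2^\top/\sqrt p$. Then $\theta_2=\varrho\theta_1+\xi$, where $\xi\sim\N(0,(1-\varrho^2)I)$ is independent of $(\theta_1,\cD_1)$.

For a vector $u$ and a matrix $0\preceq\bar C\preceq I$, the \emph{Gaussian decoder} is the posterior mean of $\theta_b$ given $\cD_2$, computed as if $\theta_1\sim\N(u,\bar C)$. Let $p\,\cR_b(\bar C,X_2)$ be its mean squared error under that prior, given $X_2$. For fixed $b$, the quantity $\cR_b$ is uniformly bounded.

\begin{lemma}\label{lem:gauss}
Suppose that the spectra of deterministic matrices $\bar C$ converge to $\bar\mu$. Then $\cR_b(\bar C,X_2)$ converges in $L^1$ to a constant. This constant is at least $\cE_b(\beta)$ if $\int f_{\kappa_*}d\bar\mu\ge D(\kappa_*,\beta)$, and at most $\cE_b(\beta)$ if the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $b'=b_1+\varrho b_2$. The covariances of $\theta_2$ and $\theta_b$, and their cross-covariance, are the commuting matrices
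\[
K=\varrho^2\bar C+(1-\varrho^2)I,\quad
K_{bb}=b'^2\bar C+b_2^2(1-\varrho^2)I,\quad
K_b=\varrho b'\bar C+b_2(1-\varrho^2)I .
\]
Put $\hat K=K^{1/2}H^\top HK^{1/2}$ and $Z=K_b^2K^\dagger\preceq K_{bb}$. For $\sigma_2>0$,
\[
\cR_b=\ntr K_{bb}-\ntr\big[Z\hat K(\hat K+\sigma_2^2I)^{-1}\big].
\]
The standard deterministic equivalent \cite[Theorem 1]{rm} states that, in normalized traces against bounded deterministic matrices, $\hat K(\hat K+\sigma_2^2I)^{-1}$ may be replaced asymptotically by $K(K+\tau I)^{-1}$. Here $\tau>0$ solves $n_2/p-\ntr K(K+\tau I)^{-1}=\sigma_2^2/\tau$. If $\sigma_2=0$, then $K\succeq(1-\varrho^2)I$, so the nonzero eigenvalues of $\hat K$ are bounded below with high probability. This case therefore follows by letting $\sigma_2\downarrow0$.

Let $m(\kappa)=\int f_\kappa\,d\bar\mu$. The limiting equation for $\tau$ is \eqref{eq:fixed} with $m$ in place of $D$. Call its solution $\bar\tau$. The limit of $\cR_b$ is $S(\bar\tau)$, where
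\[
S(\tau)=\lim\ntr\big[K_{bb}-K_b^2(K+\tau I)^{-1}\big].
\]
This is the error per coordinate in estimating $\theta_b$ from $\theta_2+\N(0,\tau I)$, so it is nondecreasing in $\tau$. Conditioning on $\theta_1$ and applying the law of total variance shows that $S(\tau)$ is the expression in \eqref{eq:E} with $m(\kappa(\tau))$ in place of $D$.

If $m(\kappa_*)\ge D(\kappa_*,\beta)$, the monotonicity of the two sides of \eqref{eq:fixed} gives $\bar\tau\ge\tau_*$. Hence $S(\bar\tau)\ge S(\tau_*)\ge\cE_b(\beta)$. In the other case all these inequalities reverse.
\end{proof}

\subsection{Almost linear posterior means}

\begin{lemma}\label{lem:stein}
Let $(d,C)$ be a random vector and matrix with $0\preceq C\preceq I$, and let $e\mid(d,C)\sim\N(d,C)$. Let $B$ be deterministic with $\|B\|^2\le\ell$. Put
\[
Y=Be+g,\qquad U=e+(2\ell)^{-1/2}g_0,
\]
where $g,g_0$ are independent standard Gaussian vectors, independent of $(d,C,e)$. Let $\bar C=\E C$, $L=\bar CB^\top(B\bar CB^\top+I)^{-1}$ and $\Delta=\E[C\mid U]-\bar C$. Then
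\[
\E\big\|\E[e\mid Y]-LY\big\|^2\le(1+\ell)^2\big(\E\|d\|^2+2\ell\,\E\|\Delta\|_F^2\big).
\]
\end{lemma}

\begin{proof}
Given $(d,C)$, the vectors $e-LY$ and $Y$ are jointly Gaussian. The first has mean $(I-LB)d$. Since $L=(I-LB)\bar CB^\top$, their cross-covariance is $(I-LB)(C-\bar C)B^\top$. For a smooth compactly supported scalar function $\psi$, Gaussian integration by parts gives
\[
\E[(e-LY)\psi(Y)]=(I-LB)\,\E\big[d\,\psi(Y)+(C-\bar C)B^\top\nabla\psi(Y)\big].
\]
Without changing the law of $(d,C,e,Y)$, we may write $Y=BU+g_1+g_2$, with fresh independent noises $g_1\sim\N(0,\frac12I-\frac1{2\ell}BB^\top)$ and $g_2\sim\N(0,\frac12I)$. Conditioning on $(U,g_1,g_2)$ replaces $C-\bar C$ by $\Delta$. Integration by parts in $g_2$ then replaces $\nabla\psi(Y)$ by $2g_2\psi(Y)$. Therefore
\[
\E[e-LY\mid Y]=(I-LB)\,\E\big[d+2\Delta B^\top g_2\mid Y\big].
\]
Now apply Jensen's inequality and $\|I-LB\|\le1+\ell$.
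\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Round each coordinate of $\E[\theta_1\mid\cD_1]$ to the nearest point of $p^{-1}\mathbb Z\cap[-p,p]$, and call the result $u$. It takes $e^{O(p\log p)}$ values. Put $e=\theta_1-u$. Then $e\mid\cD_1\sim\N(d,C)$, where the rounding error $d$ satisfies $\E\|d\|^2\to0$.

Let $\Sigma=(1-\varrho^2)HH^\top+\sigma_2^2I$. Given $u$ and $X_2$, observing $y_2$ is equivalent to observing
\[
Y=\Sigma^{-1/2}(y_2-\varrho Hu)=Be+g,\qquad B=\varrho\Sigma^{-1/2}H,\qquad g=\Sigma^{-1/2}(H\xi+z_2).
\]
The vector $g$ is standard Gaussian and independent of $(\cD_1,e)$. The event $\|H\|\le3$ has probability tending to one, and on it $\|B\|^2\le\ell:=9/(1-\varrho^2+\sigma_2^2)$.

\textbf{Lower bound.}
Fix $b$. By fixing the best value of the random seed, we may assume that the learner is deterministic. We give its decoder some additional information.

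Let $\cF_0$ consist of $M$, $u$ and the eigenvalues of $C$. Let $k=\lceil\sqrt p\rceil$. Given $\cD_1$, draw $U_1,\dots,U_k$ independently from $\N(d,C+\frac1{2\ell}I)$, using fresh randomness. Put $\cF_j=(\cF_0,U_1,\dots,U_j)$. The increments of the martingale $\E[C\mid\cF_j]$ are orthogonal, and $\|C\|_F^2\le p$. So some $j<k$ satisfies
\begin{equation}\label{eq:pin}
\E\big\|\E[C\mid\cF_{j+1}]-\E[C\mid\cF_j]\big\|_F^2\le p/k .
\end{equation}
Give $\cF=\cF_j$ to the decoder, and put $\bar C=\E[C\mid\cF]$.

Apply Lemma~\ref{lem:stein} conditionally on $(\cF,X_2)$, on the event $\|H\|\le3$. The variable $U$ of that lemma has the same joint law with $(\cD_1,\cF)$ as $U_{j+1}$. By \eqref{eq:pin}, the posterior mean $\hat e=\E[e\mid\cF,\cD_2]$ differs from $LY$ by $o(p)$ in mean square on this event.

We have $\E[\xi\mid g,X_2]=Wg$ for a matrix with $\|W\|\le1$. Hence
\[
\E[\theta_b\mid\cF,\cD_2]=(b_1+\varrho b_2)(u+\hat e)+b_2W(Y-B\hat e).
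\]
Replacing $\hat e$ by $LY$ in this formula gives the Gaussian decoder for $(u,\bar C)$. The error of that decoder is linear in $(e,\xi,z_2)$, and $\E[ee^\top\mid\cF]\succeq\bar C$. Its conditional mean squared error is thus at least $p\,\cR_b(\bar C,X_2)$. By the orthogonality property of the posterior mean,
\begin{equation}\label{eq:reduce}
\E\|w_2-w_b^*\|^2\ge\E\,\cR_b(\bar C,X_2)-o(1).
\end{equation}

We next bound the information about $C$. Given its eigenvalues, $C$ has the rotation-invariant law $\pi$. Let $P_0$ and $P$ be its laws given $\cF_0$ and $\cF$. Let $\alpha$ be the probability of the realized value of $(M,u)$ given the eigenvalues. Bayes' rule gives $dP_0/d\pi\le1/\alpha$, so
\[
\KL(P\|\pi)\le\KL(P\|P_0)+\log(1/\alpha).
\]
Counting the values of $(M,u)$ shows that $\log(1/\alpha)\le\beta p^2+p^{3/2}$ with probability tending to one. Conditional independence of the $U_i$ and the Gaussian channel capacity bound give
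\[
\E\KL(P\|P_0)\le I(\cD_1;U_1,\dots,U_k)\le k\,I(\cD_1;U_1)=O(kp).
\]
Thus, on a set of values of $\cF$ whose probability tends to one, $\KL(P\|\pi)\le(\beta+o(1))p^2$ and the spectrum of $C$ is within $o(1)$ of $\nu$.

Take any sequence of such values, and any subsequence along which the spectrum of $\bar C$ converges to some $\bar\mu$. Apply Lemma~\ref{lem:code}(i) to $A_p=(I+\kappa_*\bar C)^{-2}$. By \eqref{eq:dual} and \eqref{eq:D},
\[
\int f_{\kappa_*}\,d\bar\mu=\lim\Big\{\ntr(A_p\bar C)+\frac1{\kappa_*}\ntr(I-A_p^{1/2})^2\Big\}\ge D(\kappa_*,\beta).
\]
Lemma~\ref{lem:gauss} now shows that $\E_{X_2}\cR_b(\bar C,X_2)\ge\cE_b(\beta)-o(1)$, uniformly on this set of values. With \eqref{eq:reduce}, this proves \eqref{eq:E}.

\textbf{Upper bound.}
Let $\mu$ attain $D(\kappa_*,\beta)$, and choose $A_p$ with limiting spectrum $\mu$. The shared codebook consists of $\lfloor e^{\beta p^2-p^{3/2}}\rfloor$ independent Haar rotations of $A_p$. The encoder stores $u$ and the index of a codeword $A$ that minimizes $\ntr(AC)$. This fits in the budget for large $p$.

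The decoder is the Gaussian decoder for $u$ and $\bar C=\E[C\mid A]$, divided by $\sqrt p$. Here the expectation also averages over the codebook. Since $\E[ee^\top\mid A]=\bar C+\E[dd^\top\mid A]$ and $\|B\|$ has bounded moments, the error is $\E\,\cR_b(\bar C,X_2)+o(1)$.

The law of $(A,C)$ is invariant under simultaneous rotation. Hence $\bar C$ acts as a deterministic scalar on each eigenspace of $A$. In particular, it has a deterministic spectrum, and $\ntr(A\bar C)=\E\ntr(AC)$. The latter tends to $\omega(\mu,\beta)$ by Lemma~\ref{lem:code}(iii). By \eqref{eq:dual},
\[
\ntr f_{\kappa_*}(\bar C)\le\ntr(A\bar C)+\frac1{\kappa_*}\ntr(I-A^{1/2})^2\longrightarrow D(\kappa_*,\beta).
\]
Lemma~\ref{lem:gauss}, applied along subsequences, bounds the limiting error by $\cE_b(\beta)$. The encoder does not depend on $b$. \qed

\subsection{An extremal theorem for random projections}

Fix $\kappa>0$ and write $f=f_\kappa$. Let $D_2(\beta)$ be the right side of \eqref{eq:two}. From \eqref{eq:omega} we have $(\gamma+r-1)_+\le\omega_\gamma(\beta)\le\gamma r$, so $0\le c_-\le r\le c_+\le1$. The function
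\begin{equation}\label{eq:twovalue}
x\longmapsto\gamma f(x/\gamma)+(1-\gamma)f\big((r-x)/(1-\gamma)\big)
\end{equation}
is increasing and $1$-Lipschitz on $[(\gamma+r-1)_+,\gamma r]$. It follows that $D_2$ is continuous on $(0,\infty)$. The objective in \eqref{eq:two} is continuous in $\gamma$, is at most $f(r)$, and tends to $f(r)$ at both endpoints. So its minimum is attained.

\begin{proposition}\label{prop:two}
Let $\pi$ be the uniform law on orthogonal projectors $Q$ of a given rank $(r+o(1))p$ in $\R^p$. If $\KL(P_p\|\pi)\le\beta p^2$, then
\[
\liminf_{p\to\infty}\frac1p\sum_{i=1}^pf\big(\E_{P_p}Q_{ii}\big)\ge D_2(\beta).
\]
\end{proposition}

\begin{proof}
Pass to a subsequence that attains the lower limit.

\emph{Step 1: a penalized problem.}
On $\cI=[-1,-(1+\kappa)^{-2}]$, let $\Phi(a)=(1-\sqrt{-a})^2/\kappa$. Extend $\Phi$ by quadratics to a $C^2$ function on $\R$, so that $\Phi''$ lies between two positive constants. Its derivative $\phi$ maps $\cI$ increasingly onto $[0,1]$, with inverse $c\mapsto-(1+\kappa c)^{-2}$. For $c\in[0,1]$,
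\[
-f(c)=\max_{a\in\R}\{ac-\Phi(a)\}.
\]
Fix $\varepsilon\in(0,1)$ and put $\chi(x)=\varepsilon e^{(x-\beta)/\varepsilon}$. Constants below may depend on $\varepsilon,\beta,\kappa$. For $a\in\R^p$ define
\[
\Gamma(a)=\max_P\Big\{\frac1p\sum_ia_i\E_PQ_{ii}-\chi\big(p^{-2}\KL(P\|\pi)\big)\Big\},\qquad
\Psi(a)=\Gamma(a)-\frac1p\sum_i\Phi(a_i).
\]

To identify the maximizer $P$, consider the law proportional to $\exp(\frac{p\lambda}2\sum_ia_iQ_{ii})\,\pi(dQ)$. Let $p^2k$ be its relative entropy. Since $k$ is continuous in $(\lambda,a)$ and nondecreasing in $\lambda\ge0$, the equation $\lambda\chi'(k)=2$ has a unique solution $\lambda(a)$, which is continuous in $a$. The tangent line of $\chi$ at $k$ and the Gibbs variational principle show that the corresponding law $P_a$ attains $\Gamma(a)$.

Write $k(a)$ for its normalized entropy, and put $c_i(a)=\E_{P_a}Q_{ii}$. The convex function $\Gamma$ has the continuous subgradient $c(a)/p$, so it is $C^1$. For $a\in\cI^p$, comparison with $P=\pi$ gives $\chi(0)\le\chi(k(a))\le\chi(0)+1$. Thus
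\begin{equation}\label{eq:lambda}
\lambda(a)=2\varepsilon/\chi(k(a))
\end{equation}
stays in a compact subset of $(0,\infty)$ that does not depend on $p$.

From now on, $a$ denotes a global maximizer of $\Psi$. It exists because $\Phi$ grows quadratically. Stationarity gives $c_i:=c_i(a)=\phi(a_i)$, so $a\in\cI^p$. Comparison with $P_p$ gives
\begin{equation}\label{eq:penalty}
\frac1p\sum_if(c_i)+\chi(k(a))=-\Psi(a)\le\frac1p\sum_if\big(\E_{P_p}Q_{ii}\big)+\varepsilon .
\end{equation}
Since $0\le f\le1$, it follows that $k(a)\le\beta_\varepsilon:=\beta+\varepsilon\log(2/\varepsilon)$. Along a further subsequence, the empirical law of the $a_i$ converges to a law $\mu$ on $\cI$, and $\lambda(a)\to\lambda>0$. We will show that $\mu$ has at most two support points.

\emph{Step 2: rotation identities.}
Let $i\ne j$, and let $\partial$ be the derivative along rotations of the $(i,j)$ coordinate plane. Then $\partial Q_{ii}=2Q_{ij}=-\partial Q_{jj}$ and $\partial Q_{ij}=Q_{jj}-Q_{ii}$. The law $\pi$ is invariant under these rotations. Integrate by parts under $P_{a'}$, for any $a'\in\R^p$, with the test functions $Q_{ij}$ and $Q_{ij}(Q_{ii}-Q_{jj})$. This gives
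\begin{align}
c_i(a')-c_j(a')&=p\lambda(a')\,(a_i'-a_j')\,\E Q_{ij}^2,\label{eq:loop}\\
\E(Q_{ii}-Q_{jj})^2&\le\big(4+p\lambda(a')|a_i'-a_j'|\big)\,\E Q_{ij}^2.\label{eq:loop2}
\end{align}
Also, $Q^2=Q$ implies
\begin{equation}\label{eq:proj}
c_i(a')\big(1-c_i(a')\big)=\Var Q_{ii}+\sum_{j\ne i}\E Q_{ij}^2 .
\end{equation}

Let $K(x,y)=(\phi(x)-\phi(y))/(x-y)$, with $K(x,x)=\phi'(x)$. We claim that, under $P_a$,
\begin{equation}\label{eq:stable}
p\lambda(a)\,\E Q_{ij}^2\le K(a_i,a_j),\qquad\text{with equality if }a_i\ne a_j .
\end{equation}
The equality is \eqref{eq:loop}. If $a_i=a_j$, replace these coordinates by $a_i+t$ and $a_i-t$. By \eqref{eq:loop}, the derivative of $p\Psi$ along this path is
\[
2t\big[p\lambda(a)\,\E Q_{ij}^2-\phi'(a_i)\big]+o(t)\qquad(t\to0,\ p\text{ fixed}).
\]
The bracket cannot be positive at a maximum, which proves \eqref{eq:stable}.

Now let $x\in\operatorname{supp}\mu$, and choose $i=i(p)$ with $a_i\to x$. We show that $\Var Q_{ii}\to0$. By \eqref{eq:loop2} and \eqref{eq:stable}, $\E(Q_{ii}-Q_{jj})^2=O(p^{-1}+|a_i-a_j|)$. Let $g\ge0$ be Lipschitz, supported within $\eta$ of $x$, with $\int g\,d\mu>0$. Then $Q_{ii}$ is within $O(\eta)+o(1)$ in mean square of the average $\sum_jg(a_j)Q_{jj}/\sum_jg(a_j)$. The variance of this average tends to zero by \eqref{eq:conc}. Let $\eta\downarrow0$.

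\emph{Step 3: a convex function that controls the support.}
For $x\in\cI$ define
\[
h(x)=\frac1\lambda\int K(x,y)\,\mu(dy)-\phi(x)\big(1-\phi(x)\big).
\]
Passing to the limit in \eqref{eq:proj} gives
\begin{equation}\label{eq:h}
0\le h(x)\le\lambda^{-1}\phi'(x)\,\mu(\{x\})\qquad\text{for every }x\in\operatorname{supp}\mu .
\end{equation}
For the first inequality, use \eqref{eq:stable} and $\Var Q_{ii}\to0$. For the second, keep only the terms of \eqref{eq:proj} with $|a_j-x|>\eta$, where \eqref{eq:stable} is an equality, and let $\eta\downarrow0$.

By \eqref{eq:h} and the continuity of $h$, all support points near a point with $h>0$ have mass bounded below. Thus a support point with $h>0$ is an isolated atom.

Moreover, $h(x)$ is a strictly convex function of $c=\phi(x)$. Indeed, with $z=1+\kappa\phi(x)$ and $z'=1+\kappa\phi(y)$,
\[
K(x,y)=\frac{z^2z'^2}{\kappa(z+z')}=\frac{z'^2}{\kappa}\Big(z-z'+\frac{z'^2}{z+z'}\Big).
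\]
This is convex in $z$, and $-c(1-c)$ is strictly convex in $c$.

\emph{Step 4: three support points are impossible.}
Suppose that $x_1<x_2<x_3$ lie in the support. Since $h(x_2)\ge0$, strict convexity implies that $h>0$ on $[x_1,x_2)$ or on $(x_2,x_3]$. Consider the first case. Then $x_1$ is an isolated atom. Let $x'\le x_2$ be the next support point to its right. The interval $(x_1,x')$ contains no support point, and $h>0$ on it.

Choose $i$ with $a_i\to x'$. For $s\in\cI$, let $a^s$ be $a$ with its $i$th coordinate replaced by $s$. Then
\begin{equation}\label{eq:move}
p\,\frac{d}{ds}\Psi(a^s)=c_i(a^s)-\phi(s)\in[-1,1].
\end{equation}
In particular, $\Psi(a^s)\ge\Psi(a)-1/p$.

This move barely affects the other coordinates. To see this, let $\ell_0=\sup\Phi''$ and $\delta_j=c_j(a^s)-\phi(a^s_j)$. Convexity of $\Gamma$ gives
\[
\Psi(a)\ge\Psi(a^s+\delta/\ell_0)\ge\Psi(a^s)+\frac{\|\delta\|^2}{2\ell_0p},
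\qquad\text{so}\qquad\|\delta\|^2\le2\ell_0 .
\]
It follows that $\chi(k(a^s))=p^{-1}\langle a^s,c(a^s)\rangle-\Gamma(a^s)$ differs from $\chi(k(a))$ by $O(p^{-1/2})$. By \eqref{eq:lambda}, $\lambda(a^s)\to\lambda$ uniformly in $s$.

For $c\in[0,1]$ and $s\in(x_1,x')$, put
\[
R(c,s)=c(1-c)-\frac1\lambda\int\frac{c-\phi(y)}{s-y}\,\mu(dy).
\]
Fix $[s_0,s_1]\subset(x_1,x')$, and apply \eqref{eq:proj} at $a^s$. Drop the variance, and drop the $o(p)$ nonnegative terms for which $a_j$ lies in a slightly larger closed subinterval of $(x_1,x')$. In the remaining terms, $|s-a_j|$ is bounded below. Evaluating them by \eqref{eq:loop}, with $\|\delta\|^2\le2\ell_0$, gives
\[
R\big(c_i(a^s),s\big)\ge-o(1)\qquad\text{uniformly on }[s_0,s_1].
\]
On the other hand, $R(\phi(s),s)=-h(s)$ is negative and bounded away from zero on this interval. Since $R$ is Lipschitz in $c$ there, $|c_i(a^s)-\phi(s)|$ is bounded away from zero for all large $p$. By continuity in $s$, the difference has a constant sign on $[s_0,s_1]$.

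To find this sign, take $s_0$ close to $x_1$. The atom at $x_1$ makes $\int\mu(dy)/(s_0-y)$ arbitrarily large and positive, so $R(\cdot,s_0)$ is decreasing on $[0,1]$. Hence $c_i(a^{s_0})<\phi(s_0)$. We conclude that
\[
\limsup_{p\to\infty}\big[c_i(a^s)-\phi(s)\big]<0\qquad\text{for every }s\in(x_1,x').
\]
Integrate \eqref{eq:move} from $x_1$ to $a_i$ and apply the reverse Fatou lemma. For large $p$ this gives $\Psi(a)<\Psi(a^{x_1})$, contradicting the choice of $a$.

In the second case, $x_3$ is an isolated atom, and we let $x'$ be the support point just before it. For $s$ slightly below $x_3$, the function $R(\cdot,s)$ is increasing. The same argument gives $c_i(a^s)>\phi(s)$ on the gap, so moving $a_i$ to $x_3$ increases $\Psi$. This is again a contradiction.

\emph{Step 5: conclusion.}
The limiting law of the $c_i$ has at most two points, and its mean is $r$. If it has one point, then $\frac1p\sum_if(c_i)\to f(r)\ge D_2(\beta_\varepsilon)$. Otherwise, let its smaller point be $c<r$, with mass $\gamma$. Apply Lemma~\ref{lem:code}(i) to $P_a$ and to the coordinate projector on the $\lfloor\gamma p\rfloor$ smallest $a_i$. It gives $\gamma c\ge\omega_\gamma(\beta_\varepsilon)$. Since \eqref{eq:twovalue} is increasing, again $\lim\frac1p\sum_if(c_i)\ge D_2(\beta_\varepsilon)$. Insert this in \eqref{eq:penalty} and let $\varepsilon\downarrow0$.
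\end{proof}

\subsection{Proof of The theorem on subspaces (Theorem~\ref{thm:subspace})}

\textbf{The identity \eqref{eq:two}.}
Let $\mu$ attain \eqref{eq:D}, take $A_p$ diagonal with limiting spectrum $\mu$, and let $x>\omega(\mu,\beta)$. Let $P_p$ be $\pi$ conditioned on $\ntr(A_pQ)\le x$. By Lemma~\ref{lem:code}(ii), $\KL(P_p\|\pi)\le\beta p^2$ for large $p$. Proposition~\ref{prop:two} and \eqref{eq:dual} give $D_2(\beta)\le x+\kappa^{-1}\int(1-\sqrt a)^2d\mu$. Hence $D_2\le D$.

Conversely, take a minimizing $\gamma$ in \eqref{eq:two}, and put $a_\pm=(1+\kappa c_\pm)^{-2}$, so that $a_-\ge a_+$. Let $\mu$ give masses $\gamma$ and $1-\gamma$ to $a_-$ and $a_+$. Shifting and scaling in \eqref{eq:omega} gives
\[
\omega(\mu,\beta)=a_+r+(a_--a_+)\,\omega_\gamma(\beta)=\gamma a_-c_-+(1-\gamma)a_+c_+ .
\]
By \eqref{eq:dual}, this $\mu$ has value $D_2(\beta)$ in \eqref{eq:D}. So $D=D_2$, and this two-point law is a minimizer.

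With this law, each codeword in Appendix~\ref{app:main} has the form $a_-\Pi+a_+(I-\Pi)$, and is specified by one subspace. By Lemma~\ref{lem:code}(iii), the two eigenvalues of the decoder's matrix $\bar C$ tend to $c_-$ and $c_+$.

\textbf{The formula \eqref{eq:explicit}.}
Continuity in $\gamma$ follows from the $W_1$-Lipschitz property of $\omega$. Suppose that $\delta_0=|\gamma-r|$ and $\delta_1=|1-\gamma-r|$ are positive, and put
\[
m=\min(\gamma,1-\gamma,r,1-r)=\tfrac12(1-\delta_0-\delta_1).
\]

We first solve \eqref{eq:sv}. Let $k_0=1+t-ts$, $k_1=1-ts$ and $z=k_0s$, so that $1-z=k_1(1-s)$. As $s$ increases from $0$ to $\min(1,1/t)$, $z$ increases from $0$ to $1$. The two expressions for $v$ are
\[
s^2\big(1-\delta_0^2/z^2\big)\qquad\text{and}\qquad(1-s)^2\big(1-\delta_1^2/(1-z)^2\big).
\]
Both are positive exactly when $\delta_0<z<1-\delta_1$. On this interval the first increases from zero and the second decreases to zero. So there is exactly one solution.

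Let $\Pi$ be a fixed projector of rank $\lfloor\gamma p\rfloor$. Under $\pi$, the matrix $\Pi Q\Pi$ has $((\gamma+r-1)_++o(1))p$ eigenvalues equal to one. Its $(m+o(1))p$ eigenvalues in $(0,1)$ form the classical real Jacobi ensemble. After tilting by $e^{-\frac{pt}2\tr\Pi Q}$, their density is proportional to
\[
\prod_{i<j}|x_i-x_j|\ \prod_ix_i^{(\delta_0+o(1))p/2}(1-x_i)^{(\delta_1+o(1))p/2}e^{-ptx_i/2}.
\]
By the standard convergence theorem for such ensembles \cite{hp,feral}, their counting measure divided by $p$ converges in probability to the unique measure $\zeta$ of mass $m$ that minimizes
\[
\int V\,d\zeta-\iint\log|x-y|\,\zeta(dx)\zeta(dy),\qquad V(x)=tx-\delta_0\log x-\delta_1\log(1-x).
\]
A measure of mass $m$ is this minimizer if $V(x)-2\int\log|x-y|\,\zeta(dy)$ is constant on its support and no smaller elsewhere \cite{st}. We verify these conditions for
\[
\zeta(dx)=\frac{S(x)}{2\pi}\Big(\frac{k_0}x+\frac{k_1}{1-x}\Big)dx,\qquad S(x)=\sqrt{(v-(x-s)^2)_+}\,.
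\]
In this density and the next display, $\pi$ is the usual constant. We use $\int S=\pi v/2$ and the semicircle integrals
\[
\frac1\pi\int\frac{S(y)}y\,dy=s-\frac{\delta_0}{k_0},\qquad
\frac1\pi\int\frac{S(y)}{1-y}\,dy=1-s-\frac{\delta_1}{k_1},\qquad
\frac1\pi\,\mathrm{PV}\!\!\int\frac{S(y)}{x-y}\,dy=x-s .
\]
The first two use \eqref{eq:sv}, and the third holds on the support. Since $k_0s+k_1(1-s)=1$, the mass of $\zeta$ is $m$. Since $k_0-k_1=t$, partial fractions give, on the support,
\begin{equation}\label{eq:EL}
2\,\mathrm{PV}\!\!\int\frac{\zeta(dy)}{x-y}=t-\frac{\delta_0}x+\frac{\delta_1}{1-x}=V'(x).
\end{equation}
On either side of the support, $V-2\int\log|\cdot-y|\,\zeta(dy)$ is convex, and its derivative vanishes at the edge. So $\zeta$ is the minimizer.

The same integrals give $\int x\,d\zeta=tv/4+(k_1(1-s)-\delta_1)/2$. The tilted mean of $\ntr\Pi Q$ therefore converges to
\[
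\int x\,d\zeta+(\gamma+r-1)_+=q(t).
\]
This tilted mean is the derivative in $t$ of the finite-$p$ expression in \eqref{eq:omega}. By bounded convergence, $\Lambda_{\mathrm{Bernoulli}(\gamma)}(t)=\int_0^tq$, which proves \eqref{eq:explicit}. \qed

\subsection{Proof of Corollary~\ref{cor:memory}}

Put $d_\gamma=\min\{\gamma r,(1-\gamma)(1-r)\}$ and $\tilde\omega_\gamma=\omega_\gamma(\beta)-(\gamma+r-1)_+$. We first show that
\begin{equation}\label{eq:rate}
\frac{d_\gamma}{6e}\,e^{-2\beta/d_\gamma}\le\tilde\omega_\gamma\le d_\gamma\,e^{-2\beta/d_\gamma}.
\end{equation}
By continuity, we may assume that $\gamma\notin\{r,1-r\}$. Let $\tilde q(t)=\int x\,d\zeta$. Multiplying \eqref{eq:EL} by $x$ and integrating against $\zeta$ gives
\[
d_\gamma=m^2+\delta_0m=t\,\tilde q(t)+\delta_1\int\frac x{1-x}\,\zeta(dx).
\]
Thus $\tilde q(t)\le d_\gamma/t$. Tilting lowers the mean, so also $\tilde q(t)\le\tilde q(0)=d_\gamma$. For $t\ge4$ the support lies in $[0,2s]\subset[0,1/2]$, which gives $\tilde q(t)\ge d_\gamma/(t+2)$. Hence $\int_0^t\tilde q\ge d_\gamma\log(t/6)$ for all $t>0$. The same integral is at most $d_\gamma t$ for $t\le1$, and at most $d_\gamma(1+\log t)$ for $t\ge1$. Maximizing over $t$ in \eqref{eq:explicit} proves \eqref{eq:rate}.

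By \eqref{eq:smallbeta} and \eqref{eq:dual}, $D(\kappa,\beta)\to f_\kappa(r)$ as $\beta\downarrow0$, uniformly in $\kappa$. This identifies $G^*(0+)$. By \eqref{eq:rate}, $\omega_\gamma(\beta)<\gamma r$, so strict concavity gives $D(\kappa,\beta)<f_\kappa(r)$. For $b=(\frac12,\frac12)$, the coefficient of $D$ in \eqref{eq:E} is at least $(1-|\varrho|)^2/4$. The comparison at the end of Lemma~\ref{lem:gauss}, with $\bar\mu$ the point mass at $r$, is therefore strict. It gives $G^*(\beta)<G^*(0+)$.

Joint training is the Gaussian decoder with $\bar C=C$. By the proof of Lemma~\ref{lem:gauss}, it corresponds to substituting $r/(1+\kappa)$ for $D$. For $\kappa$ in a compact subset of $(0,\infty)$,
\[
f_\kappa(c)-\frac c{1+\kappa}=\frac{\kappa\,c(1-c)}{(1+\kappa)(1+\kappa c)}\asymp c(1-c).
\]
Since $c_-\le r\le c_+$, formula \eqref{eq:two} gives
\[
D(\kappa,\beta)-\frac r{1+\kappa}\asymp\inf_\gamma\big\{\gamma c_-+(1-\gamma)(1-c_+)\big\}
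=\inf_\gamma\big\{2\tilde\omega_\gamma+|\gamma-(1-r)|\big\}\asymp\tilde\omega_{1-r}.
\]
The last step uses that $\tilde\omega_\gamma$ is $2$-Lipschitz in $\gamma$. By \eqref{eq:rate}, this gap is of order $g:=e^{-2\beta/(r(1-r))}$.

Let $\tau_\infty$ and $S(\tau)$ be the root and the error function from the proof of Lemma~\ref{lem:gauss} for joint training. The root $\tau_*$ lies between $\tau_\infty$ and its value at $\beta=0+$. On this compact interval, the difference between the two sides of the joint-training equation has derivative bounded away from zero. So $0\le\tau_*-\tau_\infty=O(g)$. Finally,
\[
G^*(\beta)-G^*(\infty)=\big[\cE_{(1/2,1/2)}(\beta)-S(\tau_*)\big]+\big[S(\tau_*)-S(\tau_\infty)\big].
\]
The first bracket is positive and of order $g$. The second is nonnegative and $O(g)$. \qed

\subsection{Proof of Corollary~\ref{cor:same}}

For $\varrho=1$ we have $\kappa=1/\tau$ and $G^*=D$. Equation \eqref{eq:fixed} becomes
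\[
r_2+\frac{\sigma_2^2}\tau=N(\tau):=1-\frac{D(1/\tau,\beta)}\tau
=\max_\gamma\Big\{\frac{\gamma\tau}{c_-+\tau}+\frac{(1-\gamma)\tau}{c_++\tau}\Big\}.
\]
The function $N$ is continuous and strictly increasing, and $N(\infty)=1$. Also $N(0+)=0$, because $c_+\ge r$ and because \eqref{eq:rate} bounds $\omega_\gamma$ below when $\gamma$ is bounded away from zero. Hence, as $\sigma_2\downarrow0$, $\tau_*$ converges to the unique root $\tau_0$ of $N=r_2$, and $G^0(\beta)=(1-r_2)\tau_0$.

As $\beta\downarrow0$, $N(\tau)\to\tau/(r_1+\tau)$. This gives $G^0(0+)=r_1r_2$.

Now let $r_1+r_2<1$. For any fixed $\gamma\in(r_2,1-r_1)$ we have $\gamma\tau_0/(c_-+\tau_0)\le r_2$. By \eqref{eq:rate},
\[
\tau_0\le\frac{r_2c_-}{\gamma-r_2}=O\big(e^{-2\beta/(\gamma r_1)}\big).
\]
Letting $\gamma\downarrow r_2$ proves the upper bound on $\log G^0$. In particular, $\tau_0\to0$.

For a maximizing $\gamma$, the bound $c_+\ge r$ gives $\gamma\tau_0/(c_-+\tau_0)\ge r_2-O(\tau_0)$. Thus $\gamma\ge r_2-o(1)$ and $\omega_\gamma\le c_-=O(\tau_0)$. Since $\omega_\gamma\ge\gamma+r_1-1$, we also get $\gamma\le1-r_1+o(1)$. Therefore $d_\gamma=\gamma r_1-o(1)\ge r_1r_2-o(1)$. By \eqref{eq:rate}, $\tau_0=\Omega(e^{-2\beta/d_\gamma})$, which proves the lower bound. Comparing the two bounds forces $\gamma\to r_2$. \qed

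\end{document}
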